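\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}
\usepackage{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\xo}{\mathbf{0}}
\newcommand{\T}{\text{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\title{\bf On the Exact Global Stability Thresholds of\\ Scaled Barzilai-Borwein Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linearization in two dimensions and numerical tests led Xu to suggest that multiplying the long Barzilai-Borwein (BB) step size by a constant $p\in[3/2,2)$ makes the gradient norm decrease monotonically. We determine the global behavior of the scaled method in every dimension. For each condition number $\kappa$ there are explicit thresholds $p_{-}<1<p_{+}$. Outside $(p_{-},p_{+})$ the step sizes converge from every starting point. Inside, for $p\ne1$, they fail to converge from almost every starting point. At equilibrium the two thresholds give exactly Xu's RIGHT and LEFT step sizes. The gradient norm is eventually decreasing on all strictly convex quadratics if and only if $3/2\le p<2$. In this range the same holds for every run that converges to a nondegenerate minimizer of a $C^{2}$ function. We also show that longer steps are slow: for any $p>1$, on every quadratic and from almost every starting point, the root convergence factor is at least $1-C(p)/\kappa$, with $C(p)$ independent of the dimension and the spectrum.
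\end{abstract}

\section{Introduction}\label{sec:introduction}
To minimize a smooth function $f:\mathbb{R}^{n}\rightarrow\mathbb{R}$, a gradient method generates the iterates
\begin{equation}\label{equ:GD}
\x_{k+1}=\x_{k}-\alpha_{k}^{-1}\g_{k},\qquad \g_{k}=\nabla f(\x_{k}).
\end{equation}
With $\sss_{k-1}=\x_{k}-\x_{k-1}$ and $\yy_{k-1}=\g_{k}-\g_{k-1}$, the two choices of Barzilai and Borwein \cite{BB} are
\begin{equation*}
\alpha_{k}^{BB1}=\frac{\sss_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\sss_{k-1}}\quad\text{and}\quad \alpha_{k}^{BB2}=\frac{\yy_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\yy_{k-1}}.
\end{equation*}
The model problem is
\begin{equation}\label{equ:qua}
\min_{\x\in\mathbb{R}^{n}} f(\x)=\tfrac{1}{2}(\x-\x_{*})^{\T}A(\x-\x_{*}),
\end{equation}
where $A$ is symmetric positive definite (SPD) with condition number $\kappa$. On \eqref{equ:qua} the BB method converges R-linearly \cite{Raydan,DaiLiao}, and in two dimensions it is R-superlinear from almost every start \cite{BB,Dai}. Yang and Yuan \cite{YY} recently showed that its worst root convergence factor is $(\kappa-1)/(\kappa+1)$, and Li, Jiang and Hong \cite{LJH} found open sets of problems on which it is not superlinear. The gradient norm typically oscillates.

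For steepest descent one knows the limit of each run, and not only a rate. The normalized gradients tend to a two-cycle in the plane of the extreme eigenvectors \cite{Akaike,Forsythe}. There are similar results for other step sizes computed from the current gradient \cite{PWZ}, including relaxed ones \cite{HPWZ}; see also \cite{RS,CKRS} on relaxation. These results do not cover the delayed BB step sizes.

Xu \cite{Xu} extended the BB range by the LEFT and RIGHT scalars
\begin{equation}\label{equ:LR}
\alpha_{k}^{L}=\frac{\alpha_{k}^{BB1}}{1+\sin\theta_{k}},\qquad
\alpha_{k}^{R}=\frac{\alpha_{k}^{BB1}}{1-\sin\theta_{k}}=(1+\sin\theta_{k})\alpha_{k}^{BB2},
\end{equation}
where $\theta_{k}=\angle(\sss_{k-1},\yy_{k-1})$, and studied their stability after replacing $1+\sin\theta_{k}$ by a constant. This leads to the method
\begin{equation}\label{equ:BBp}
\alpha_{1}>0\ \text{arbitrary},\qquad \alpha_{k}=\alpha_{k}^{BB1}/p\quad(k\ge2),
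\end{equation}
which we call BB$(p)$ and consider for all $p>0$. For $n=2$, Xu computed an equilibrium of the normalized iteration and found that it is linearly stable when $3/2\le p<2$. An experiment with $n=10$ showed a steadily decreasing gradient norm in the same range. A linearization does not tell whether the equilibrium is reached from a distant start, nor whether a problem with many eigenvalues reduces to two dimensions.

We settle both questions, and obtain the following results.
\begin{enumerate}
\item[(1)] Put
\begin{equation}\label{equ:ppm}
\varrho=\frac{\kappa-1}{\kappa+1},\qquad p_{\pm}=1+\frac{-\varrho^{2}\pm\varrho\sqrt{\varrho^{2}+8}}{4},
\end{equation}
and let $p\ne1$. If $p\notin(p_{-},p_{+})$, then in every dimension and from every start the step sizes converge, and the gradient concentrates on at most two eigenspaces. This remains true near a nondegenerate minimizer of any $C^{2}$ function (Theorem \ref{thm:stable}). If $p\in(p_{-},p_{+})$, the step sizes converge for almost no start (Theorem \ref{thm:unstable}).
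\item[(2)] The gradient norm is eventually decreasing on all problems \eqref{equ:qua} exactly when $3/2\le p<2$. For these $p$, both $\|\g_{k}\|_{2}$ and $f(\x_{k})$ are eventually decreasing near a nondegenerate minimizer of any $C^{2}$ function, with no line search (Theorem \ref{thm:mono}).
\item[(3)] Every $p>1$, however close to $1$, eventually keeps the step size within a constant multiple of the reciprocal of the largest eigenvalue. From almost every start, the number of iterations per digit is then at least of order $\kappa$ on \emph{every} ill-conditioned quadratic (Theorem \ref{thm:slow}). This holds even in two dimensions, where BB$(1)$ is superlinear.
\end{enumerate}
To our knowledge, (1) is the first theorem of Akaike-Forsythe type for a BB-like step size.

Section \ref{sec:critical} derives $p_{\pm}$ and relates them to \eqref{equ:LR}. Section \ref{sec:converge} proves (3) and then (1), and Section \ref{sec:mono} proves (2). We write $\sigma(A)$ for the spectrum of $A$, $\lambda_{1}$ and $\lambda_{n}$ for its largest and smallest elements, and $P_{\lambda}$ for the orthogonal projector onto the eigenspace of $\lambda$. A run stops if $\g_{k}=\xo$. An eigenvalue $\lambda$ \emph{survives} if $P_{\lambda}\g_{k}\ne\xo$ for all $k$. ``Almost every'' refers to Lebesgue measure on $\x_{1}$, with $\alpha_{1}\notin\sigma(A)$ fixed.

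\section{Derivation of the critical multipliers}\label{sec:critical}
Following Akaike \cite{Akaike}, we attach to $\g_{k}\neq\xo$ the probability vector
\begin{equation*}
w_{k}(\lambda)=\frac{\|P_{\lambda}\g_{k}\|_{2}^{2}}{\|\g_{k}\|_{2}^{2}},\qquad\lambda\in\sigma(A).
\end{equation*}
On problem \eqref{equ:qua}, BB$(p)$ becomes
\begin{equation}\label{equ:orbit}
\alpha_{k+1}=\frac1p\sum_{\lambda}\lambda w_{k}(\lambda),\qquad
Z_{k}w_{k+1}(\lambda)=(\lambda-\alpha_{k})^{2}w_{k}(\lambda),
\end{equation}
where $Z_{k}=\sum_{\lambda}(\lambda-\alpha_{k})^{2}w_{k}(\lambda)$.

Let $\kappa>1$. A constant solution of \eqref{equ:orbit} with support $\{\lambda_{1},\lambda_{n}\}$ must have $\alpha_{k}=(\lambda_{1}+\lambda_{n})/2$. Its weights $w_{*}$ are then determined by their mean $p(\lambda_{1}+\lambda_{n})/2$, so it exists if and only if $|p-1|<\varrho$. We call it the \emph{zigzag equilibrium}. In the variables $\log(w(\lambda_{n})/w(\lambda_{1}))$ and $(2\alpha-\lambda_{1}-\lambda_{n})/(\lambda_{1}-\lambda_{n})$, the two-eigenvalue iteration has there the Jacobian
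\begin{equation}\label{equ:q}
\begin{bmatrix}1&4\\-q/4&0\end{bmatrix},\qquad q=q(p,\varrho)=\frac{2}{p}\Big(1-\frac{(p-1)^{2}}{\varrho^{2}}\Big).
\end{equation}
Its characteristic polynomial $\zeta^{2}-\zeta+q$ is the one found in \cite{Xu}. We use the formula for $q$ for all $p>0$.

\begin{property}\label{property1}
We have $q>1$ if and only if $p_{-}<p<p_{+}$, and $0<p_{-}<1<p_{+}<3/2$. If $|p-1|<\varrho$, then $q>1$ is also equivalent to
\begin{equation*}
\alpha_{k}^{L}<\alpha_{k}<\alpha_{k}^{R}\quad\text{at the zigzag equilibrium}.
\end{equation*}
There $\alpha_{k}=\alpha_{k}^{L}$ when $p=p_{+}$, and $\alpha_{k}=\alpha_{k}^{R}$ when $p=p_{-}$.
\end{property}
\begin{proof}
Let $Q(p)=\varrho^{2}(2-p)-2(p-1)^{2}$. Then $q-1=Q(p)/(p\varrho^{2})$, the roots of $Q$ are $p_{\pm}$, and $Q(0)<0<Q(1)$, $Q(3/2)<0$. Scale $A$ so that $\lambda_{1}+\lambda_{n}=2$. The first two moments of $w_{*}$ are $p$ and $2p-1+\varrho^{2}$. Hence $\cos^{2}\theta_{k}=p^{2}/(2p-1+\varrho^{2})$, and
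\begin{equation*}
\sin^{2}\theta_{k}-(p-1)^{2}=\frac{p\,Q(p)}{2p-1+\varrho^{2}}.
\end{equation*}
The remaining claims follow from \eqref{equ:LR}.
\end{proof}

Thus the two scalars \eqref{equ:LR}, which were derived in \cite{Xu} from a least-squares model, mark the boundary of linear stability. The next section shows that they also mark the boundary of global stability. Note that $p_{-}\to0$ and $p_{+}\to3/2$ as $\kappa\to\infty$.

\section{Convergence and Stability analysis}\label{sec:converge}
We first show that one end of the spectrum keeps a fixed share of the gradient. We then solve the two-eigenvalue problem and reduce the general problem to it.

\subsection{Analysis of the extreme eigencomponent}
The first lemma estimates partial sums of squared components, as in \cite{Raydan,DaiLiao}. Its constant does not depend on the number of eigenvalues.

\begin{lemma}\label{lem:persist}
Let $0<\varepsilon\le\Delta$, and let $D\subset[0,\Delta]$ be a finite set containing $0$. For $k\ge1$, let $\beta_{k}\in[\varepsilon,\Delta]$ and $r_{k}:D\to[0,\infty)$ satisfy $r_{k}(0)=1$ and
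\begin{equation*}
r_{k+1}(\delta)=(1-\delta/\beta_{k})^{2}r_{k}(\delta),\qquad \sum_{\delta\in D}(\delta-\beta_{k+1})r_{k}(\delta)\le0.
\end{equation*}
Then $S_{k}=\sum_{\delta}r_{k}(\delta)$ satisfies $S_{k}\le(\Delta/\varepsilon)^{10}S_{1}$ for all $k$, and $\limsup_{k}S_{k}\le(\Delta/\varepsilon)^{10}$.
\end{lemma}
\begin{proof}
Define
\begin{equation*}
N_{k}(s)=\sum_{\delta\le s}r_{k}(\delta),\qquad K_{k}=\sup_{s\ge\varepsilon}\,(\varepsilon/s)^{10}N_{k}(s).
\end{equation*}
The supremum may be restricted to $s\le\Delta$. It suffices to show that $K_{k}\le S_{1}$ and $\limsup K_{k}\le1$. By Markov's inequality,
\begin{equation}\label{equ:markov}
S_{k}\le11N_{k}(1.1\beta_{k+1})\le30K_{k}(\beta_{k+1}/\varepsilon)^{10}.
\end{equation}
Fix $k$ and $s\in[\varepsilon,\Delta]$.

\textbf{Case 1}: $s<1.9\beta_{k}$. There is $\vartheta\in(0,1)$, depending only on $D$ and $\Delta$, such that $(1-\delta/\beta_{k})^{2}\le\vartheta$ for all $\delta\in D\cap(0,s]$. Hence
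\begin{equation}\label{equ:case1}
N_{k+1}(s)\le1-\vartheta+\vartheta N_{k}(s)\le N_{k}(s).
\end{equation}

\textbf{Case 2}: $s\ge1.9\beta_{k}$. Put $L_{i}=s/\beta_{i}$ and $\Lambda_{i}=\max\{4/3,L_{i}-1\}$, so that $N_{i+1}(s)\le\Lambda_{i}^{2}N_{i}(s)$. Let $j$ be the largest index in $\{2,\ldots,k\}$ with $\Lambda_{j-1}\le\Lambda_{j}^{2}$, and let $j=1$ if there is none. Since $\Lambda_{i-1}>\Lambda_{i}^{2}$ for $j<i\le k$, we have
\begin{equation*}
\prod_{i=j}^{k}\Lambda_{i}\le\Lambda_{j}^{2},\qquad L_{j}\ge1.9,\qquad (4/3)^{2^{k-j}}\le\Lambda_{j}.
\end{equation*}
The last inequality bounds $k-j$ in terms of $\Delta/\varepsilon$. Moreover $60\Lambda_{j}^{8}\le L_{j}^{10}$, because $60(4/3)^{8}<1.9^{10}$ and $(L-1)^{8}/L^{10}\le4^{8}/5^{10}<1/60$ for $L\ge1$. If $j\ge2$, then \eqref{equ:markov} gives
\begin{equation}\label{equ:case2}
N_{k+1}(s)\le\Lambda_{j}^{8}S_{j-1}\le\tfrac12K_{j-1}(s/\varepsilon)^{10}.
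\end{equation}
If $j=1$, then $N_{k+1}(s)\le\Lambda_{1}^{4}S_{1}\le S_{1}(s/\varepsilon)^{10}$.

Induction now gives $K_{k}\le S_{1}$. Let $K=\limsup K_{k}$. Since $k-j$ is bounded, \eqref{equ:case1} and \eqref{equ:case2} give $K\le\max\{1-\vartheta+\vartheta K,\,K/2\}$. Therefore $K\le1$.
\end{proof}

The multipliers in the next theorem may be chosen adaptively or at random.

\begin{theorem}\label{thm:slow}
For problem \eqref{equ:qua}, let $\alpha_{k}=\alpha_{k}^{BB1}/p_{k}$ for $k\ge2$, where $1<p\le p_{k}\le\bar p$. Assume $P_{\lambda_{1}}\g_{2}\ne\xo$, and put $\eta=(1-1/p)^{10}$. Then $w_{k}(\lambda_{1})\ge\eta\,w_{2}(\lambda_{1})$ for all $k\ge2$, and
\begin{equation*}
\liminf_{k\to\infty}w_{k}(\lambda_{1})\ge\eta,\qquad \limsup_{k\to\infty}\alpha_{k}^{-1}\le\frac{\bar p}{\eta\lambda_{1}}.
\end{equation*}
If $\lambda_{n}$ survives, then
\begin{equation}\label{equ:slow}
\liminf_{k\to\infty}\|\g_{k}\|_{2}^{1/k}\ge1-\frac{\bar p}{\eta\,\kappa}.
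\end{equation}
\end{theorem}
\begin{proof}
For $k\ge2$ we have $\beta_{k}:=\lambda_{1}-\alpha_{k}\in[(1-1/p)\lambda_{1},\lambda_{1}]$, so $\lambda_{1}$ survives. Apply Lemma \ref{lem:persist} from the index $2$ onward, with $\delta=\lambda_{1}-\lambda$ and $r_{k}(\delta)=w_{k}(\lambda)/w_{k}(\lambda_{1})$. Its last hypothesis is the inequality $\alpha_{k+1}\le\alpha_{k+1}^{BB1}$. Since $S_{k}=1/w_{k}(\lambda_{1})$, we obtain both bounds on $w_{k}(\lambda_{1})$. The bound on the step size follows from $\alpha_{k+1}\ge\lambda_{1}w_{k}(\lambda_{1})/\bar p$. Finally, $P_{\lambda_{n}}\g_{k+1}=(1-\lambda_{n}/\alpha_{k})P_{\lambda_{n}}\g_{k}$ gives \eqref{equ:slow}.
\end{proof}

\begin{remark}
For constant $p_{k}=p$, all eigenvalues survive from almost every start, by Lemma \ref{lem:generic} below. Hence \eqref{equ:slow} holds on each problem for almost every start. No clustering of the spectrum can remove the factor $\kappa$.
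\end{remark}

\subsection{Analysis of the two-dimensional equation}
For two eigenvalues, \eqref{equ:orbit} is a difference equation of the form $z_{k+1}=z_{k}-h(z_{k-1})$. Whether local stability implies global stability for such equations is a question going back to Levin and May \cite{LM}. For the delayed Ricker map it was answered with computer assistance in \cite{BGK}. We compare successive extrema of a solution, a classical device \cite{Wright,TT}. The three-step identity \eqref{equ:three} allows the comparison to reach the critical value $q=1$.

\begin{lemma}\label{lem:scalar}
Let $c>0$, $d\ge1$ and $q:=4cd/(c+d)\le1$. Let $(R_{k},\tau_{k})_{k\in\mathbb{Z}}$ satisfy
\begin{equation*}
\tau_{k+1}=\frac{c-dR_{k}}{1+R_{k}},\qquad R_{k+1}=\Big(\frac{1+\tau_{k}}{1-\tau_{k}}\Big)^{2}R_{k},
\end{equation*}
with $0<\inf R_{k}\le\sup R_{k}<\infty$ and $\inf\tau_{k}>-1$. Then $R_{k}=c/d$ and $\tau_{k}=0$ for all $k$.
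\end{lemma}
\begin{proof}
\textbf{Step 1}: \emph{change of variables.} The hypotheses give $c\le1/3$ and $m:=(d-c)/(d+c)\in(0,1)$. Write $R_{k}=(c/d)e^{2z_{k}}$ and $M=\sup z_{k}$. Then
\begin{equation*}
z_{k+1}=z_{k}-h(z_{k-1}),\qquad h=-2\operatorname{artanh}\tau,\qquad \tau(z)=\frac{cd(1-e^{2z})}{d+ce^{2z}}.
\end{equation*}
On $(-\infty,\max\{M,0\}]$ the function $\tau$ is decreasing with values in $(-1,c)$. Direct computation gives
\begin{equation}\label{equ:coth}
\frac q2\coth\frac{h(z)}2=\coth z-m\qquad(z\ne0),
\end{equation}
and
\begin{equation*}
h'=\frac{4(c-\tau)(d+\tau)}{(c+d)(1-\tau^{2})}
=\frac{2}{c+d}\Big[2-\frac{(1-c)(1+d)}{1-\tau}+\frac{(1+c)(d-1)}{1+\tau}\Big].
\end{equation*}
The first expression is positive and the second is decreasing in $\tau$. So $h$ is increasing and convex, with $h(0)=0$ and $h'(0)=q\le1$. In particular, on $(-\infty,0]$ we have $h'\le1$, and $E(z):=h(z)-z$ is nonnegative and nonincreasing there. Applying the recurrence twice yields
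\begin{equation}\label{equ:three}
z_{k+3}=-h(z_{k})-E(z_{k+1}).
\end{equation}

If $M\le0$, then $z_{k}$ is nondecreasing and its limit at $-\infty$ is a zero of $h$. Hence $z_{k}\equiv0$, as claimed. From now on we assume $M>0$ and seek a contradiction. Set
\begin{equation*}
H=h(M),\qquad \nu=E\big(\min\{M-H,0\}\big)\ge0.
\end{equation*}

\textbf{Step 2}: \emph{two inequalities.} We claim that
\begin{equation}\label{equ:two}
-h(-h(z))<z\quad(0<z\le M),\qquad\qquad -h(-H-\nu)<M.
\end{equation}
Let $0<z\le M$, and let $y>0$ satisfy $2\coth y\ge\coth(h(z)/2)$. Using \eqref{equ:coth} at $-y$ and at $z$,
\begin{equation*}
\frac q2\coth\frac{-h(-y)}2=\coth y+\coth z-\frac q2\coth\frac{h(z)}2\ge\coth z>\frac q2\coth\frac z2,
\end{equation*}
so $-h(-y)<z$. Since $2\coth y=\coth(y/2)+\tanh(y/2)$, we may take $y=h(z)$. This proves the first inequality, and also the second when $H\le M$.

Suppose $t:=H-M>0$, and put $\omega=\tanh(H/2)$. By \eqref{equ:coth} and $m<1$,
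\begin{align*}
-h(-t)&\ge2\tanh\frac{-h(-t)}2=2\omega\,\frac{\coth M-m}{\coth t+m}\ge2\omega\,\frac{\coth M-1}{\coth t+1}\\
&=2\omega e^{-H}\frac{\sinh t}{\sinh M}=(1-\omega)^{2}\frac{\sinh H\,\sinh t}{\sinh M}\ge(1-\omega)^{2}\frac{Ht}{M}.
\end{align*}
The arithmetic-geometric mean inequality then gives
\begin{equation*}
\nu=t+h(-t)\le H+(1-\omega)^{2}H-M-\frac{(1-\omega)^{2}H^{2}}{M}\le H\omega^{2}.
\end{equation*}
As $\sinh H\ge H\ge2\omega$, the convexity of $\coth$ yields
\begin{equation*}
2\coth(H+\nu)\ge2\coth H-\frac{2\nu}{\sinh^{2}H}\ge2\coth H-\omega=\coth\frac H2.
\end{equation*}
So we may take $z=M$ and $y=H+\nu$, which completes the proof of \eqref{equ:two}.

\textbf{Step 3}: \emph{the iterates before a maximum.} Replacing $(z_{k})$ by a pointwise limit of its shifts, we may assume $z_{6}=M$. From $z_{5}\le z_{6}$ we get $z_{4}\le0$. By \eqref{equ:three},
\begin{equation}\label{equ:max}
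M=-h(z_{3})-E(z_{4})\le-h(z_{3}).
\end{equation}
Thus \eqref{equ:two} forces
\begin{equation}\label{equ:z3}
z_{3}<-H-\nu.
\end{equation}
Since $z_{3}=z_{2}-h(z_{1})\ge z_{2}-H$, we also have $z_{2}<0$.

Suppose $z_{1}\ge0$. By \eqref{equ:three} and \eqref{equ:z3}, $-H-E(z_{1})\le z_{3}<-H$. Hence $z_{1}>0$, and $h'\le1$ gives $-h(z_{3})\le-h(-H)+E(z_{1})$. Next, $z_{4}=-h(z_{1})-E(z_{2})\le-h(z_{1})$. Therefore
\begin{equation*}
E(z_{4})\ge E(-h(z_{1}))=h(-h(z_{1}))+h(z_{1})>E(z_{1}),
\end{equation*}
by \eqref{equ:two}. Now \eqref{equ:max} gives $M<-h(-H)$, contradicting \eqref{equ:two}.

Suppose $z_{1}<0$. There is a largest $j\le0$ with $z_{j}\ge0$; otherwise $z_{k}$ would be increasing for $k\le1$, and its limit at $-\infty$ would be a negative zero of $h$. As $z_{j+1},\ldots,z_{1}$ are negative, we have $z_{3}\ge z_{j+3}$. Also $0>z_{j+1}\ge z_{j}-H$. By \eqref{equ:three},
\begin{equation*}
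-z_{3}\le h(z_{j})+E(z_{j}-H),\qquad 0\le z_{j}\le\min\{M,H\}.
\end{equation*}
The right-hand side is convex in $z_{j}$. At $0$ it equals $E(-H)<H$. At the other endpoint it equals $h(H)\le H$ if $H\le M$, and $H+\nu$ if $H>M$. Hence $-z_{3}\le H+\nu$, contradicting \eqref{equ:z3}.
\end{proof}

\subsection{Analysis of the stable range}
In the next theorem, $w_{k}$, $\kappa$ and $p_{\pm}$ refer to the matrix $A$ in both settings.

\begin{theorem}\label{thm:stable}
Let $A$ be SPD, $p>0$, $p\ne1$ and $p\notin(p_{-},p_{+})$. Let $\{\x_{k}\}$ be an infinite run of BB$(p)$. Assume that $f$ is the quadratic \eqref{equ:qua}, or that $f$ is $C^{2}$ and $\x_{k}\to\x_{*}$ with $\nabla^{2}f(\x_{*})=A$. Then $w_{k}$ and $\alpha_{k}$ converge, and one of the following holds.
\begin{enumerate}[(i)]
\item There are eigenvalues $a<b$ such that
\begin{equation*}
w_{k}(a)+w_{k}(b)\to1,\qquad\alpha_{k}\to\frac{a+b}2,\qquad\frac{\|\g_{k+1}\|_{2}}{\|\g_{k}\|_{2}}\to\frac{b-a}{b+a}>|p-1|.
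\end{equation*}
\item There is an eigenvalue $\lambda$ such that
\begin{equation*}
w_{k}(\lambda)\to1,\qquad\alpha_{k}\to\frac{\lambda}{p},\qquad\frac{\|\g_{k+1}\|_{2}}{\|\g_{k}\|_{2}}\to|p-1|.
\end{equation*}
\end{enumerate}
For problem \eqref{equ:qua}, let $a_{0}\le b_{0}$ be the extreme surviving eigenvalues. Then (i) holds with $(a,b)=(a_{0},b_{0})$ if $(b_{0}-a_{0})/(b_{0}+a_{0})>|p-1|$, and (ii) holds otherwise.
\end{theorem}
\begin{proof}
\textbf{Step 1}: \emph{limit orbits.} With $A_{k}=\int_{0}^{1}\nabla^{2}f(\x_{k}+t\sss_{k})\,dt$ we have $A_{k}\to A$ and
\begin{equation}\label{equ:Ak}
\g_{k+1}=(I-\alpha_{k}^{-1}A_{k})\g_{k},\qquad\alpha_{k+1}=\frac{\g_{k}^{\T}A_{k}\g_{k}}{p\,\g_{k}^{\T}\g_{k}}.
\end{equation}
So both equations in \eqref{equ:orbit} hold up to errors $o(1)$, and
\begin{equation}\label{equ:ratio}
\frac{\|\g_{k+1}\|_{2}^{2}}{\|\g_{k}\|_{2}^{2}}=\sum_{\lambda}(1-\lambda/\alpha_{k})^{2}w_{k}(\lambda)+o(1).
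\end{equation}
Let $\Omega$ be the set of all sequences $(v_{k},\gamma_{k})_{k\in\mathbb{Z}}$ that are pointwise limits of $(w_{k+k_{i}},\alpha_{k+k_{i}})$ for some $k_{i}\to\infty$. Every sequence of such shifts has a convergent subsequence. Each element of $\Omega$ solves \eqref{equ:orbit} exactly, with $\gamma_{k}\in[\lambda_{n}/p,\lambda_{1}/p]$. It suffices to show that $\Omega$ consists of one constant sequence of the stated form.

Let $a$ and $b$ be the smallest and largest eigenvalues with $\limsup w_{k}(\lambda)>0$. All $v_{k}$ are supported in $[a,b]$. If $a=b$, then (ii) holds. Assume $a<b$.

We use the following principle, a standard argument in persistence theory \cite{ST}.
\begin{quote}
(P) Let $\lambda\in\{a,b\}$ and $\eta>0$. Suppose that every element of $\Omega$ with $v_{0}(\lambda)>0$ has $v_{k}(\lambda)>0$ for all $k\ge0$ and $\limsup_{k\to\infty}v_{k}(\lambda)>\eta$. Then $\liminf w_{k}(\lambda)>0$.
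\end{quote}
To prove it, decrease $\eta$ so that $\eta<\limsup w_{k}(\lambda)$. Suppose $w_{l_{i}}(\lambda)\to0$ with $l_{i}\to\infty$. Let $k_{i}$ be the last index before $l_{i}$ with $w_{k_{i}}(\lambda)\ge\eta$; then $k_{i}\to\infty$. Along a subsequence, $l_{i}-k_{i}$ is constant or tends to infinity. A limit of the shifts by $k_{i}$ has $v_{0}(\lambda)\ge\eta$. In the first case $v_{k}(\lambda)=0$ for some $k>0$, and in the second $v_{k}(\lambda)\le\eta$ for all $k>0$. Both are excluded.

\textbf{Step 2}: \emph{one endpoint persists.} Let $p>1$. Take an element of $\Omega$, and let $b_{k}$ be the largest point in the support of $v_{k}$. If $b_{k}\le\gamma_{k}$, then $\gamma_{k+1}\le\gamma_{k}/p$. Since $\gamma_{k}$ is bounded above and away from zero, there are arbitrarily negative $k$ with $b_{k}>\gamma_{k}$. For such $k$ we get $Z_{k}>0$, $b_{k+1}=b_{k}$ and $\gamma_{k+1}\le b_{k}/p<b_{k+1}$. By induction, $Z_{k}>0$ for all $k$ and $b_{k}$ is constant. If $v_{0}(b)>0$, Lemma \ref{lem:persist} with $\delta=b-\lambda$ and $\beta_{k}=b-\gamma_{k}$ gives $\liminf v_{k}(b)\ge(1-1/p)^{10}$. By (P), $\liminf w_{k}(b)>0$.

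For $p<1$, use the smallest point $a_{k}$ of the support: $a_{k}\ge\gamma_{k}$ implies $\gamma_{k+1}\ge\gamma_{k}/p$, and the same induction shows that $Z_{k}>0$ and $a_{k}$ is constant. Lemma \ref{lem:persist} applies with $\delta=\lambda-a$ and $\beta_{k}=\gamma_{k}-a\in[a/p-a,\,b/p]$. By (P), $\liminf w_{k}(a)>0$.

We treat both cases together. Map $[a,b]$ affinely onto $[-1,1]$ so that the persistent endpoint goes to $1$. Denote the images of $\lambda$ and $\gamma_{k}$ by $\xi$ and $\tau_{k}$, and set
\begin{equation*}
\varrho'=\frac{b-a}{b+a},\qquad m=\frac{|p-1|}{\varrho'},\qquad c=\frac{1-m}{p},\qquad d=\frac{1+m}{p}.
\end{equation*}
Then $d>1$, and $4cd/(c+d)=q(p,\varrho')\le q(p,\varrho)\le1$ by Property \ref{property1}. In particular $c\le1/3$. The ratios $r_{k}(\xi)=v_{k}(\xi)/v_{k}(1)$ are uniformly bounded on $\Omega$, and
\begin{equation}\label{equ:norm}
\tau_{k+1}=\sum_{\xi}\frac{\xi-m}{p}\,v_{k}(\xi)\in[-d,c],\qquad r_{k+1}(\xi)=\Big(\frac{\xi-\tau_{k}}{1-\tau_{k}}\Big)^{2}r_{k}(\xi).
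\end{equation}

\textbf{Step 3}: \emph{removal of the nearby eigenvalues.} A bounded nonnegative sequence on $\mathbb{Z}$ that contracts by a fixed factor at every step is zero. If $2c-1<\xi<1$, then $|\xi-\tau|<1-\tau$ on $[-d,c]$. Hence $r_{k}(\xi)\equiv0$ for these $\xi$.

If $c<0$, this includes $\xi=-1$. If $c=0$, then $r_{k}(-1)$ is nonincreasing. Were it positive at some index, $\tau_{k}$ would be negative and bounded away from $0$ at all earlier indices, and $r_{k}(-1)$ would be unbounded as $k\to-\infty$. Thus $c\le0$ implies $v_{k}(-1)\equiv0$ on $\Omega$, contrary to the definition of $a$ and $b$. Therefore $c>0$, that is, $\varrho'>|p-1|$.

\textbf{Step 4}: \emph{a lower bound on $\tau_{k}$.} Put $R_{k}=\sum_{\xi\le2c-1}r_{k}(\xi)$ and $d'=d-c(c+d)\in(0,d)$. By \eqref{equ:norm} and $c+d=2/p$,
\begin{equation}\label{equ:sandwich}
\frac{c-dR_{k}}{1+R_{k}}\le\tau_{k+1}\le\frac{c-d'R_{k}}{1+R_{k}}.
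\end{equation}
If $\tau_{k}\le0$, then $R_{k+1}\le R_{k}$. If $\tau_{k}>0$, then $R_{k+1}\le\big(\frac{1+\tau_{k}}{1-\tau_{k}}\big)^{2}R_{k}$. So $R_{k+1}\le GR_{k}$ always, where $G=\big(\frac{1+c}{1-c}\big)^{2}$. We claim that
\begin{equation}\label{equ:Rbar}
R_{k}\le\bar R:=Gc/d'\qquad\text{for all }k.
\end{equation}
Suppose $\tau=\tau_{k}>0$. By \eqref{equ:sandwich}, $1/c+1/d\ge4$ and $d>1$,
\begin{equation*}
R_{k-1}\le\frac{c-\tau}{d'+\tau}\le\frac{c}{d'}\cdot\frac{1-\tau/c}{1+\tau/d}\le\frac{c}{d'}\Big(1-\frac{4\tau}{1+\tau/d}\Big)\le\frac{c}{d'}\Big(\frac{1-\tau}{1+\tau}\Big)^{2}.
\end{equation*}
Hence $R_{k+1}\le\bar R$. Consequently, $R_{k+1}>\bar R$ implies $\tau_{k}\le0$ and $R_{k}\ge R_{k+1}$, and then $R_{j}>\bar R$ for all $j\le k$. By \eqref{equ:sandwich} the corresponding $\tau_{j}$ are negative and bounded away from $0$. So $R_{j}$ contracts by a fixed factor throughout the past, which contradicts its boundedness. This proves \eqref{equ:Rbar}.

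The hypothesis $q\le1$ enters once more, through the identity
\begin{equation*}
(1-2c)d'-(1+2c)\,c\,(c+d-1)=c+d-4cd\ge0.
\end{equation*}
It gives
\begin{equation*}
\bar R\,(c+d-1)\le\Big(\frac{1+c}{1-c}\Big)^{2}\,\frac{1-2c}{1+2c}=\frac{1-3c^{2}-2c^{3}}{1-3c^{2}+2c^{3}}<1.
\end{equation*}
Together with \eqref{equ:sandwich} and \eqref{equ:Rbar}, this shows that
\begin{equation}\label{equ:taulow}
\tau_{k}\ge\frac{c-d\bar R}{1+\bar R}>c-1\qquad\text{for all }k.
\end{equation}

\textbf{Step 5}: \emph{the other endpoint persists.} Take an element of $\Omega$ with $v_{0}(-1)>0$. By \eqref{equ:taulow}, $v_{k}(-1)>0$ for all $k\ge0$, and there is $\vartheta<1$ with
\begin{equation}\label{equ:lowgroup}
\frac{|\xi-\tau_{k}|}{1+\tau_{k}}\le\vartheta\qquad\text{for all eigenvalues with }-1<\xi\le2c-1.
\end{equation}
Thus $r_{k}(-1)/R_{k}\to1$ as $k\to\infty$. If $\limsup R_{k}<c/d$, then $\liminf\tau_{k}>0$ by \eqref{equ:sandwich}, and $r_{k}(-1)\to\infty$, which is impossible. Hence $\limsup v_{k}(-1)\ge c/(c+d)$. By (P), $v_{k}(-1)$ is bounded away from zero on all of $\Omega$.

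For $\xi$ as in \eqref{equ:lowgroup}, the ratio $v_{k}(\xi)/v_{k}(-1)$ is now bounded on $\mathbb{Z}$ and contracts by $\vartheta^{2}$, so it vanishes. Every element of $\Omega$ is therefore supported on $\{-1,1\}$ and satisfies the hypotheses of Lemma \ref{lem:scalar}. We conclude that $R_{k}\equiv c/d$ and $\tau_{k}\equiv0$. With \eqref{equ:ratio}, this proves (i).

\textbf{Step 6}: \emph{the quadratic case.} Let $\alpha_{\infty}$ and $\varrho_{\infty}$ be the limits of $\alpha_{k}$ and of $\|\g_{k+1}\|_{2}/\|\g_{k}\|_{2}$. For a surviving $\lambda$,
\begin{equation*}
|1-\lambda/\alpha_{\infty}|=\lim_{k\to\infty}\|P_{\lambda}\g_{k}\|_{2}^{1/k}\le\varrho_{\infty}.
\end{equation*}
In case (i) this says $\lambda\in[a,b]$. Since $a$ and $b$ survive, $(a,b)=(a_{0},b_{0})$. In case (ii) it gives $(b_{0}-a_{0})/(b_{0}+a_{0})\le|p-1|$.
\end{proof}

\subsection{Analysis of the unstable range}
\begin{lemma}\label{lem:generic}
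Apply BB$(p)$ to \eqref{equ:qua}, with $\kappa>1$, $p\ne1$ and $\alpha_{1}\notin\sigma(A)$ fixed. For almost every $\x_{1}$, all eigenvalues survive. If $W$ is a null subset of the simplex of probability vectors on $\sigma(A)$, then for almost every $\x_{1}$ no $w_{k}$ lies in $W$.
\end{lemma}
\begin{proof}
Let $\lambda_{*}=\lambda_{n}$ if $p>1$ and $\lambda_{*}=\lambda_{1}$ if $p<1$. Use the coordinates $u_{k}(\lambda)=w_{k}(\lambda)/w_{k}(\lambda_{*})$, $\lambda\ne\lambda_{*}$. By \eqref{equ:orbit}, $\alpha_{k}$ and $u_{k}$ are rational functions of $u_{1}$. At $u_{1}=0$ we have $\alpha_{k}=\lambda_{*}/p\notin\sigma(A)$ for $k\ge2$. So these functions are regular there, and the Jacobian of $u_{1}\mapsto u_{k}$ is diagonal with the nonzero entries $\prod_{j<k}(\lambda-\alpha_{j})^{2}/(\lambda_{*}-\alpha_{j})^{2}$.

Hence the functions $\alpha_{k}-\lambda$ and the Jacobian determinants are rational and not identically zero. Off a null set of $u_{1}$, all eigenvalues survive and each map $u_{1}\mapsto u_{k}$ is a local diffeomorphism. Preimages of null sets under these maps are therefore null. Finally, a null set of $u_{1}$ corresponds to a null set of $\x_{1}$.
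\end{proof}

\begin{theorem}\label{thm:unstable}
Apply BB$(p)$ to \eqref{equ:qua}, with $p_{-}<p<p_{+}$, $p\ne1$ and $\alpha_{1}\notin\sigma(A)$ fixed. For almost every $\x_{1}$, the run is infinite and $\{\alpha_{k}\}$ does not converge.
\end{theorem}
\begin{proof}
Here $q>1$, so $|p-1|<\varrho$, that is, $\lambda_{n}/p<\alpha_{*}<\lambda_{1}/p$ with $\alpha_{*}=(\lambda_{1}+\lambda_{n})/2$. By Lemma \ref{lem:generic} we may assume that all eigenvalues survive. Suppose $\alpha_{k}\to\alpha_{\infty}$. If $\alpha_{\infty}<\alpha_{*}$, then \eqref{equ:orbit} gives $w_{k}(\lambda_{1})\to1$, and so $\alpha_{\infty}=\lambda_{1}/p>\alpha_{*}$. The case $\alpha_{\infty}>\alpha_{*}$ is excluded in the same way. Thus $\alpha_{\infty}=\alpha_{*}$, the interior weights tend to zero, and $w_{k}\to w_{*}$.

Let $\ell$ be the number of distinct eigenvalues. Near $(w_{*},\alpha_{*})$, \eqref{equ:orbit} defines a smooth map of an $\ell$-dimensional affine space. Its Jacobian at that point is block triangular. The interior weights contribute the $\ell-2$ eigenvalues $(\lambda-\alpha_{*})^{2}/(\lambda_{1}-\alpha_{*})^{2}<1$. The block \eqref{equ:q} contributes two eigenvalues of modulus $\sqrt q>1$.

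Choose norms on the stable and unstable subspaces in which the Jacobian contracts and expands, respectively. Let $\Delta_{s}$ and $\Delta_{u}$ be the components of the difference of two points in a small ball around the equilibrium. The map preserves the inequality $\|\Delta_{u}\|>\|\Delta_{s}\|$, and under it $\|\Delta_{u}\|$ grows by at least a fixed factor greater than $1$. So any two points whose orbits stay in the ball satisfy $\|\Delta_{u}\|\le\|\Delta_{s}\|$. Such points lie on a Lipschitz graph over a subset of $\mathbb{R}^{\ell-2}$. Its projection to the $(\ell-1)$-dimensional simplex is a null set $W$, and $w_{k}\in W$ for large $k$. By Lemma \ref{lem:generic}, this happens only for a null set of $\x_{1}$.
\end{proof}

\begin{remark}
The fixed-parameter RIGHT method of \cite{Xu} uses $\alpha_{k}=p'\alpha_{k}^{BB2}$ with $p'>1$. By the usual conjugacy (see \cite[Lemma 1]{YY}), on \eqref{equ:qua} the vectors $A^{1/2}\g_{k}$ are the gradients of a run of BB$(1/p')$ with the same scalars. So its step sizes converge from every start if $p'\ge1/p_{-}$, and from almost no start otherwise. Since $p_{-}=1/2$ at $\kappa=2+\sqrt3$, the second alternative holds for all $p'\in(1,2)$ once $\kappa\ge2+\sqrt3$. This is the global form, in every dimension, of the linear instability found in \cite{Xu}.
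\end{remark}

\section{Monotone decrease of the gradient norm}\label{sec:mono}
We now turn to stability in the sense of \cite{Xu}, namely the decrease of $\|\g_{k}\|_{2}$. Oscillating step sizes do not by themselves rule this out, so the range $p<3/2$ needs a separate argument.

\begin{lemma}\label{lem:nonmono}
Let $0<p<3/2$ and $A=\operatorname{diag}\{1,a\}$, with $a>0$ sufficiently small in terms of $p$. If both eigenvalues survive in a run of BB$(p)$ and $\alpha_{1}\ne(1+a)/2$, then $\|\g_{k+1}\|_{2}>\|\g_{k}\|_{2}$ for infinitely many $k$.
\end{lemma}
\begin{proof}
With $t_{k}=1/\alpha_{k}$ and $R_{k}=w_{k}(a)/w_{k}(1)$, we have $R_{k+1}=\phi(t_{k})R_{k}$ and $t_{k+1}=\psi(R_{k})$, where
\begin{equation*}
\phi(t)=\Big(\frac{1-at}{1-t}\Big)^{2},\qquad\psi(R)=\frac{p(1+R)}{1+aR}.
\end{equation*}
The function $\psi$ is increasing, and $\phi(t)-1$ has the sign of $t_{*}-t$, where $t_{*}=2/(1+a)$. Let $R_{*}=\psi^{-1}(t_{*})$. For small $a$, the equation $\psi(R)=2(1+aR)$ has two positive roots $R'<R''$. We have $R_{*}<R'$, and both tend to $2/p-1$ as $a\to0$.

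Suppose that $\|\g_{k+1}\|_{2}\le\|\g_{k}\|_{2}$ for all large $k$, and consider only such $k$. Then $t_{k}\le2\g_{k}^{\T}A\g_{k}/\g_{k}^{\T}A^{2}\g_{k}\le2(1+aR_{k})$, so
\begin{equation}\label{equ:monocond}
\psi(R_{k})\le2(1+aR_{k+1}).
\end{equation}
If $R_{k}\ge R''$, then \eqref{equ:monocond} gives $R_{k+1}\ge R''$. Likewise, if $R_{k}\ge R'$, then $R_{k+1}\ge R'$. In either case all later $t_{j}$ lie in $[\psi(R'),p/a]$, on which $\phi<1$. Then $R_{j}\to0$, a contradiction. Hence $R_{k}<R'$ and $t_{k}<\psi(R')$ for all large $k$.

Let $\phi_{0}<1$ be the minimum of $\phi$ on $[t_{*},\psi(R')]$; it tends to $1$ as $a\to0$. We have $R_{k+1}\ge\phi_{0}R_{k}$. A decrease $R_{k+1}<R_{k}$ requires $R_{k-1}>R_{*}$, and then $R_{k+1}\ge\phi_{0}^{2}R_{*}$. So once $R_{k}\ge\phi_{0}^{2}R_{*}$, this remains true. The sequence cannot stay below $\phi_{0}^{2}R_{*}$, because it would then grow geometrically. Thus, given any neighborhood of $(2/p-1,2)$, for small $a$ the point $(R_{k},t_{k})$ eventually stays in it.

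At $a=0$ the Jacobian of $(R,t)\mapsto(\phi(t)R,\psi(R))$ at $(2/p-1,2)$ has trace $1$ and determinant $2(2-p)>1$. Both eigenvalues have modulus greater than $1$. In a suitable norm the map therefore expands distances by a fixed factor on a fixed neighborhood, for all small $a$. It follows that $(R_{k},t_{k})=(R_{*},t_{*})$ for large $k$. This point has no other preimage with $t>0$. Hence $t_{1}=t_{*}$, contrary to the hypothesis.
\end{proof}

\begin{theorem}\label{thm:mono}
For $p>0$ the following are equivalent.
\begin{enumerate}[(a)]
\item $3/2\le p<2$.
\item In every infinite run of BB$(p)$ on any problem \eqref{equ:qua}, $\|\g_{k+1}\|_{2}<\|\g_{k}\|_{2}$ for all large $k$.
\end{enumerate}
Suppose that (a) holds, $f$ is $C^{2}$, $\nabla f(\x_{*})=\xo$ and $A=\nabla^{2}f(\x_{*})$ is SPD. For each $\alpha_{1}>0$, every run started sufficiently close to $\x_{*}$ stops at $\x_{*}$ or converges to it. For every infinite run converging to $\x_{*}$, there is $\varrho_{\infty}\in[p-1,\max\{\varrho,p-1\}]$ such that
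\begin{equation}\label{equ:Q}
\frac{\|\g_{k+1}\|_{2}}{\|\g_{k}\|_{2}}\to\varrho_{\infty}<1,\qquad\frac{f(\x_{k+1})-f(\x_{*})}{f(\x_{k})-f(\x_{*})}\to\varrho_{\infty}^{2}.
\end{equation}
On problem \eqref{equ:qua}, $\varrho_{\infty}=\max\{\frac{\kappa-1}{\kappa+1},\,p-1\}$ for almost every start.
\end{theorem}
\begin{proof}
Since $p_{+}<3/2$ for every $\kappa$, Theorem \ref{thm:stable} shows that (a) implies (b). If $p\ge2$ and $\g_{2}$ is an eigenvector, then $\|\g_{k+1}\|_{2}=(p-1)\|\g_{k}\|_{2}$ for $k\ge2$, so (b) fails. If $p<3/2$, then (b) fails by Lemma \ref{lem:nonmono}. Runs meeting its hypotheses exist by Lemma \ref{lem:generic} when $p\ne1$. When $p=1$, it suffices that both components of $\g_{2}$ be nonzero, since then $a<\alpha_{k}<1$ for all $k\ge2$.

Assume (a). The first limit in \eqref{equ:Q} is given by Theorem \ref{thm:stable}. The second follows because $w_{k}$ converges and
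\begin{equation*}
f(\x_{k})-f(\x_{*})=\big(\tfrac12+o(1)\big)\|\g_{k}\|_{2}^{2}\sum_{\lambda}w_{k}(\lambda)/\lambda.
\end{equation*}
The value of $\varrho_{\infty}$ on \eqref{equ:qua} follows from Theorem \ref{thm:stable} and Lemma \ref{lem:generic}.

It remains to prove local convergence, for which we compare with the quadratic model as in \cite{DaiLiao}. Let $J\subset(0,\infty)$ be a compact interval containing $\alpha_{1}$ and a neighborhood of $[\lambda_{n}/p,\lambda_{1}/p]$. Start \eqref{equ:Ak}, with all $A_{k}=A$, from a unit vector and a scalar in $J$. By Theorem \ref{thm:stable} there is a first index $l$ with $\|\g_{l}\|_{2}<1/2$. The earlier gradients are nonzero, so $\g_{l}$ depends continuously on the initial data and on $A_{1},\ldots,A_{l-1}$. By compactness and homogeneity, there are $L$ and a neighborhood $U$ of $A$ such that \eqref{equ:Ak}, started with any scalar in $J$, halves the gradient norm within $L$ steps whenever the $A_{k}$ lie in $U$. For small $U$ the scalars remain in $J$, and one step increases the norm by at most a bounded factor. Near $\x_{*}$ the norms of $\nabla f(\x)$ and $\x-\x_{*}$ are comparable. By induction, a run started close enough to $\x_{*}$ keeps $A_{k}\in U$ and converges.
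\end{proof}

\section{Conclusions and Discussion}
The scaled BB method changes its behavior at three values of $p$ that do not depend on the problem. For every $p>1$ the largest eigencomponent keeps a fixed share of the gradient, and the long steps that make BB fast are lost. From $p=3/2$ on, the step sizes converge on every quadratic, and for $p<2$ the gradient norm is eventually decreasing. Its limiting ratio is then, from almost every start, no better than the worst-case factor of steepest descent. For $p>2$ that ratio is $p-1>1$, and every infinite run diverges. For a given condition number, the exact boundary of global stability is traced by the LEFT and RIGHT step sizes of \cite{Xu}.

The stability theorems concern constant multipliers, as does the linear analysis in \cite{Xu}. They do not describe the dynamics of \eqref{equ:LR} with a varying angle. We have also not determined the attractors for $p_{-}<p<p_{+}$, and we do not claim that the exponent $10$ in Theorem \ref{thm:slow} is optimal. The best exponent would show how closely a step size must follow BB1 in order to keep its speed.

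\end{document}
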